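# The price of convexity for robust binary optimization with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a binary program with $n$ variables, $m$ constraints and budget uncertainty in the objective. Büsing, Gersing and Koster gave a bilinear formulation of size $O(m+n)$ that is as strong as Atamtürk's linear formulation of size $O(n(m+n))$. We show that almost all of this strength is available in a linear formulation of nearly linear size, for every nominal problem and all deviations. If the nominal relaxation is within a factor $\rho$ of the optimum for all non-negative costs, then size $O((m+n)\varepsilon^{-1}\log(2n\rho/\varepsilon))$ gives the factor $(1+\varepsilon)\rho$ for the robust problem, where $0<\varepsilon\le1$. One formulation serves all non-negative costs and all budgets. We also prove that the trade-off between size and accuracy is nearly optimal. For integral nominal polytopes with at most $2n$ constraints, the worst-case size of a cost-independent formulation achieving the factor $1+\varepsilon$ for all non-negative costs is $n\min\{n,1/\varepsilon\}$, up to polylogarithmic factors. The lower bound holds even if arbitrary convex constraints of bounded dimension are allowed.

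**Keywords** Robust optimization · Extended formulations · Integrality gap · Conic formulations

**Mathematics Subject Classification** 90C11 · 90C17 · 90C27

## 1 Introduction

The costs of an optimization problem are often estimates, and a solution that is optimal for the estimates can be poor for the true values. The budget model of Bertsimas and Sim [3, 4] protects against a prescribed number of wrong estimates. Its standard reformulation is small but has a weak relaxation, while the strongest linear reformulation is larger by a factor of the order of the number of variables. Büsing, Gersing and Koster [7] obtained both small size and full strength by giving up convexity. In this paper, we determine how much size is needed to keep convexity.

Let $n\ge1$, $[n]=\{1,\dots,n\}$, $[n]_0=[n]\cup\{0\}$ and $y^+=\max\{y,0\}$. The *nominal* problem minimizes $c^Tx$ over $X=\mathscr P^{\mathrm{NOM}}\cap\{0,1\}^n$, where
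$$\mathscr P^{\mathrm{NOM}}=\{x\in[0,1]^n\mid Ax\ge b\},\qquad A\in\mathbb R^{m\times n}.$$
We assume $X\neq\emptyset$. Given *deviations* $\hat c_1,\dots,\hat c_n\ge\hat c_0:=0$ and a *budget* $\Gamma\in[0,n]$, the robust problem is
$$\mathrm{ROB}\qquad\min\Big\{\Gamma z+\sum_{i=1}^n(c_ix_i+p_i)\;\Big|\;(x,p,z)\in\mathscr P^{\mathrm{ROB}},\ x\in\{0,1\}^n\Big\}$$
with
$$\mathscr P^{\mathrm{ROB}}=\{(x,p,z)\in\mathscr P^{\mathrm{NOM}}\times\mathbb R^{n+1}_{\ge0}\mid p_i+z\ge\hat c_ix_i\ \ \forall i\in[n]\}.$$
We denote its optimal value by $v(\mathrm{ROB})$.

Atamtürk [1] strengthened $\mathscr P^{\mathrm{ROB}}$ by using $n+1$ copies of the cone
$$\mathscr C=\{(y,\lambda)\in\mathbb R^{n+1}\mid Ay\ge\lambda b,\ 0\le y_i\le\lambda\ \ \forall i\in[n]\}.$$
His formulation $\mathscr P^{\mathrm{RP4}}$ has variables $(\omega^k,\lambda_k)\in\mathscr C$ for $k\in[n]_0$ and the constraints
$$\sum_k(\omega^k,\lambda_k)=(x,1),\qquad z\ge\sum_k\hat c_k\lambda_k,\qquad p_i\ge\sum_k(\hat c_i-\hat c_k)^+\omega_i^k\quad\forall i\in[n].$$
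It preserves the integrality gap of the nominal problem. The bilinear formulation $\mathscr P^{\mathrm{BIL}}$ of [7] instead replaces $p_i+z\ge\hat c_ix_i$ in $\mathscr P^{\mathrm{ROB}}$ by $p_i+zx_i\ge\hat c_ix_i$. Theorem 1 of [7] states that $\mathscr P^{\mathrm{BIL}}\subseteq\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$, where $\operatorname{proj}$ is the projection onto $(x,p,z)$.

It is convenient to restate this theorem. For $x\in\mathscr P^{\mathrm{NOM}}$ and $\zeta\ge0$, write
$$[x,\zeta]=\big(x,\ ((\hat c_i-\zeta)^+x_i)_{i\in[n]},\ \zeta\big)\in\mathscr P^{\mathrm{BIL}}.$$
The points of $\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$ are exactly those obtained from convex combinations of points $[x,\hat c_k]$ by increasing $p$ and $z$. Since $\mathscr P^{\mathrm{BIL}}$ is closed under such increases, the theorem gives
$$\operatorname{conv}(\mathscr P^{\mathrm{BIL}})=\operatorname{proj}(\mathscr P^{\mathrm{RP4}}).\tag{1}$$

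Several earlier results aim at this strength with less effort. For integer $\Gamma$, Lee and Kwon [14] reduce the number of relevant values of $z$ to $\lceil(n-\Gamma)/2\rceil+1$. Büsing, Gersing and Koster linearize $\mathscr P^{\mathrm{BIL}}$ on intervals of $z$ and branch [7], and they later derived cutting planes by recycling nominal inequalities [8]. Hansknecht et al. [12] give an approximation scheme whose number of nominal subproblems is logarithmic in the ratio $\Delta$ of the largest to the smallest positive deviation. Applying geometric rounding to $\mathscr P^{\mathrm{RP4}}$ in this spirit leaves $O(\varepsilon^{-1}\log(2\Delta))$ copies of $\mathscr C$. This is effective for moderate $\Delta$, but saves nothing for deviations such as $\hat c_i=3^i$. Regarding lower bounds, Conforti et al. [9] bound the number of additional variables needed for general unions of polytopes, and Fawzi and Parrilo [10] bound the size of lifts of the cut polytope with semidefinite blocks of fixed order. Neither result addresses the hull (1).

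Our contribution is threefold.

- For every $A$, $b$ and $\hat c$, we construct a *linear* formulation that satisfies the inclusion of [7] up to a factor $1+\varepsilon$ in $z$ and additive errors $\delta$ in $x_i$ and $\delta\hat c_i$ in $p_i$, where $0<\delta\le\varepsilon\le1$. It uses $O(\varepsilon^{-1}\log(2/\delta)+\log(2n))$ copies of $\mathscr C$, regardless of $\Delta$ (Theorem 1).
- For non-negative costs, a suitable $\delta$ makes this formulation preserve the worst-case ratio between the integer optimum and the relaxation up to a factor $1+\varepsilon$, for all budgets at once (Corollary 1).
- We prove a lower bound for every accuracy $\varepsilon\in[0,1]$. It applies to all cost-independent formulations built from convex constraints of bounded dimension, which include linear, second-order cone and exponential cone formulations (Theorem 2). For integral nominal polytopes with $m\le2n$, the upper and lower bounds agree up to polylogarithmic factors (Corollary 2).

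**Outline** We construct and analyze the formulation in Sect. 2 and bound its integrality gap in Sect. 3. Section 4 contains the lower bound.

## 2 A small and strong linear formulation

The following theorem is our linear counterpart to Theorem 1 of [7].

**Theorem 1** *Let $0<\delta\le\varepsilon\le1$. There is a polyhedron $\mathscr P^{\varepsilon,\delta}$, independent of $c$ and $\Gamma$, with*
$$O\Big((m+n)\big(\varepsilon^{-1}\log(2/\delta)+\log(2n)\big)\Big)$$
*variables and constraints that has the following properties.*

*(a) We have $\operatorname{conv}(\mathscr P^{\mathrm{BIL}})\subseteq\operatorname{proj}(\mathscr P^{\varepsilon,\delta})\subseteq\mathscr P^{\mathrm{ROB}}$.*

*(b) For every $(x,p,z)\in\operatorname{proj}(\mathscr P^{\varepsilon,\delta})$, there is $(x',p',z')\in\operatorname{conv}(\mathscr P^{\mathrm{BIL}})=\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$ with*
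$$z'\le(1+\varepsilon)z,\qquad|x_i'-x_i|\le\delta,\qquad p_i'\le p_i+\delta\hat c_i\qquad\forall i\in[n].$$

The sets $\mathscr P^{\mathrm{BIL}}$ and $\mathscr P^{\mathrm{ROB}}$ have the same points with binary $x$. By (a), $\mathscr P^{\varepsilon,\delta}$ is therefore an exact extended formulation for ROB. The tolerances only affect the strength of its relaxation.

As in the reformulation-linearization technique of Sherali and Adams [17], we multiply the nominal constraints by non-negative functions, here functions of $z$. Formulation $\mathscr P^{\mathrm{RP4}}$ uses one indicator function per deviation. We let deviations of very different magnitudes share a function, and we weight them so that they can later be separated with a small error.

### 2.1 Choosing the multipliers

We first need a small generating set for a family of quadratics. The proof adapts the folding of regular polygons, due to Ben-Tal and Nemirovski [2] and expressed as a factorization by Fiorini et al. [11].

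**Lemma 1** *Let $q>1$ and $k\in\mathbb Z_{\ge0}$. There are non-negative functions $\psi_1,\dots,\psi_{2k}$ on $[2^k]_0$ such that, for every $e\in[2^k-1]_0$, the function $u\mapsto(q^u-q^e)(q^u-q^{e+1})$ is a non-negative combination of them.*

*Proof* Let $H(y)=q^y+q^{-y}-q^{1/2}-q^{-1/2}$ and $\beta=e+\frac12$. The function in question equals $q^uq^\beta H(u-\beta)$. It thus suffices to find $2k$ non-negative generators for the functions $u\mapsto H(u-\beta)$ and to multiply them by $q^u$.

For $k=0$, the only such function is zero. For $k\ge1$, let $o=2^{k-1}$, $u'=|u-o|$ and $\beta'=|\beta-o|$. If $u$ and $\beta$ lie strictly on opposite sides of $o$, then
$$H(u-\beta)=H(u'+\beta')=H(u'-\beta')+(q^{u'}-q^{-u'})(q^{\beta'}-q^{-\beta'}).$$
Otherwise, $H(u-\beta)=H(u'-\beta')$. Hence, we can take the $2k-2$ generators for $k-1$, evaluated at $u'$, together with $(q^{u-o}-q^{o-u})^+$ and $(q^{o-u}-q^{u-o})^+$. □

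From now on, let $q=\lceil6/\delta\rceil$ and $k=\lceil\log_2(n+2)\rceil$. Let $L$ be the least integer with $(1+\varepsilon/2)^L\ge q^2$, so that $L=O(\varepsilon^{-1}\log(2/\delta))$.

We partition $\{\hat c_0,\dots,\hat c_n\}$ into *cells* $Z_0,\dots,Z_J$ with $J\le n$. Set $Z_0=\{0\}$ and $\underline z_0=0$. For $j\ge1$, let $\underline z_j$ be the smallest deviation not yet assigned, and let $Z_j$ contain all deviations in $[\underline z_j,(1+\varepsilon/2)\underline z_j]$. With $\overline z_j=\max Z_j$, we have
$$\overline z_j\le(1+\varepsilon/2)\underline z_j,\qquad\overline z_j<\underline z_{j+1},\qquad\underline z_{j+L}\ge q^2\underline z_j\tag{2}$$
whenever the indices exist.

Next, we group the cells into blocks in two shifted ways, as in the shifting technique of Hochbaum and Maass [13]. For a *shift* $\sigma\in\{0,2L\}$, define the *block* $\alpha(j)$ and the *position* $\operatorname{pos}(j)\in[4L-1]_0$ of cell $j$ by
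$$j+\sigma=4L(\alpha(j)-1)+\operatorname{pos}(j).$$
Then $1\le\alpha(j)\le2^k-1$. The objects below depend on $\sigma$, which we omit when it is fixed. For $a\in[\alpha(J)]$, let $B_a=\{j\in[J]_0\mid\alpha(j)=a\}$. Let $\zeta_a$ be the largest deviation in a block before $a$, with $\zeta_1=0$.

Our multipliers are functions on $[J]_0$. The set $\Phi$ consists of the constant function $1$ and, for both shifts, the functions
$$\psi_1\circ\alpha,\ \dots,\ \psi_{2k}\circ\alpha\qquad\text{and}\qquad\varphi_\nu(j)=\begin{cases}q^{\alpha(j)}&\text{if }\operatorname{pos}(j)=\nu,\\0&\text{otherwise,}\end{cases}\quad\nu\in[4L-1]_0.$$
Thus, $|\Phi|\le1+8L+4k$. For a block $a$, let $t_a(j)=q^{\alpha(j)-a}$ and define
$$\mathrm{win}_{a,\nu}=q^{-a}\varphi_\nu,\qquad\mathrm{low}_a=\frac{q\,(t_a-1)(t_a-q)}{q^2-1},\qquad\mathrm{err}_a=\frac{q\,(t_a-1)(t_a-1/q)}{q^2-1}.$$
By Lemma 1, all these functions belong to $\operatorname{cone}(\Phi)$. Since $\sum_\nu\mathrm{win}_{a,\nu}=t_a$ and $\mathrm{low}_a-\mathrm{err}_a=1-t_a$, they satisfy
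$$\mathrm{low}_a+\sum_\nu\mathrm{win}_{a,\nu}=1+\mathrm{err}_a.\tag{3}$$
On $B_a$, the functions $\mathrm{win}_{a,\nu}$ are the indicators of the positions, while $\mathrm{low}_a$ and $\mathrm{err}_a$ vanish. On earlier blocks, $\mathrm{low}_a$ is close to one and the other functions are close to zero. On later blocks, the functions can be large, but we will choose $a$ so that these blocks carry very little weight.

To bound $p_i$, let $a$ be the block of the cell containing $\hat c_i$ and set
$$g_i=(\hat c_i-\zeta_a)^+\,\mathrm{low}_a+\sum_{j\in B_a}(\hat c_i-\overline z_j)^+\,\mathrm{win}_{a,\operatorname{pos}(j)}-2\hat c_i\,\mathrm{err}_a.$$

**Lemma 2** *For both shifts and all $i\in[n]$, $j\in[J]_0$, we have $g_i(j)\le(\hat c_i-\overline z_j)^+$.*

*Proof* For $j\in B_a$, equality holds. All deviations in block $a$ are at least $\zeta_a$, so (3) gives
$$g_i\le(\hat c_i-\zeta_a)^+(1+\mathrm{err}_a)-2\hat c_i\,\mathrm{err}_a\le(\hat c_i-\zeta_a)^+-\hat c_i\,\mathrm{err}_a.$$
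If $\alpha(j)<a$, the claim follows from $\overline z_j\le\zeta_a$. If $\alpha(j)>a$, then $t_a(j)\ge q$, hence $\mathrm{err}_a(j)\ge q-1\ge1$ and $g_i(j)\le0$. □

### 2.2 The formulation

The additional variables are a vector $\mu\in\mathbb R^{J+1}$ and a linear map $Y:\operatorname{span}(\Phi)\to\mathbb R^n$, represented by its values on a basis. We abbreviate $\lambda(f)=\sum_j\mu_jf(j)$. For fixed $f$, both $Y(f)$ and $\lambda(f)$ are linear in the variables. We define
$$\mathscr P^{\varepsilon,\delta}=\left\{(x,p,z,\mu,Y)\;\middle|\;\begin{array}{ll}(x,p,z)\in\mathscr P^{\mathrm{ROB}}&\\\mu\ge0,\quad\lambda(1)=1,\quad Y(1)=x&\\(Y(f),\lambda(f))\in\mathscr C&\forall f\in\Phi\\z\ge\sum_j\underline z_j\mu_j&\\p_i\ge Y_i(g_i^\sigma)&\forall i\in[n],\ \sigma\in\{0,2L\}\end{array}\right\}.$$
This system has $O((m+n)|\Phi|)$ variables and constraints, as stated in Theorem 1. By linearity, its solutions satisfy $(Y(f),\lambda(f))\in\mathscr C$ for all $f\in\operatorname{cone}(\Phi)$.

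*Proof of Theorem 1* (a) The second inclusion is part of the definition. Consider a point $[x,\zeta]$ with $\zeta\in Z_j$. Let $\mu$ be the $j$-th unit vector and $Y(f)=f(j)x$. Lemma 2 gives
$$Y_i(g_i^\sigma)\le(\hat c_i-\overline z_j)^+x_i\le(\hat c_i-\zeta)^+x_i,$$
and the remaining constraints are immediate. The projection of $\mathscr P^{\varepsilon,\delta}$ is convex and closed under increasing $p$ and $z$. It therefore contains $\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$, and (1) proves the first inclusion.

(b) Let $(x,p,z,\mu,Y)\in\mathscr P^{\varepsilon,\delta}$ and $j^*=\max\{j\mid\underline z_j\le z\}$. For one of the two shifts, we have $L\le\operatorname{pos}(j^*)<3L$. Fix this shift and let $a=\alpha(j^*)$.

We first show that the other blocks are far from $z$. If $a\ge2$, the first cell of block $a$ has index at most $j^*-L$. Hence, (2) yields
$$\zeta_a\le z/q^2,\tag{4}$$
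which also holds for $a=1$. If $\alpha(j)=a+e$ with $e\ge1$, then $j\ge j^*+1+(4e-3)L\ge j^*+1+eL$, and thus
$$\underline z_j\ge q^{2e}\underline z_{j^*+1}=t_a(j)^2\,\underline z_{j^*+1}.\tag{5}$$
If such cells exist, then $\sum_j\underline z_j\mu_j\le z<\underline z_{j^*+1}$. In any case, it follows that
$$\sum_{j:\,\alpha(j)>a}\mu_jt_a(j)^2\le1.$$
On earlier blocks, we have $t_a\le1/q$ and $(t_a-1)(t_a-1/q)\le1/q$. On later blocks, we have $t_a\le t_a^2/q$ and $(t_a-1)(t_a-1/q)\le t_a^2$. Therefore, the non-negative quantities
$$\eta=\lambda(\mathrm{err}_a)\qquad\text{and}\qquad\eta_\nu=\sum_{j\notin B_a}\mu_j\,\mathrm{win}_{a,\nu}(j)$$
satisfy
$$\eta\le\frac q{q^2-1}\Big(\frac1q+1\Big)=\frac1{q-1}\le\frac2q,\qquad\sum_\nu\eta_\nu\le\frac2q.\tag{6}$$

Now, choose $x^{\mathrm{low}},x^\nu\in\mathscr P^{\mathrm{NOM}}$ with
$$Y(\mathrm{low}_a)=\lambda(\mathrm{low}_a)\,x^{\mathrm{low}},\qquad Y(\mathrm{win}_{a,\nu})=\lambda(\mathrm{win}_{a,\nu})\,x^\nu.$$
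This is also possible for zero weights, because $(y,0)\in\mathscr C$ implies $y=0$. Define
$$(x',p',z')=\frac1{1+\eta}\Big(\lambda(\mathrm{low}_a)\,[x^{\mathrm{low}},\zeta_a]+\sum_{j\in B_a}\mu_j\,[x^{\operatorname{pos}(j)},\overline z_j]+\sum_\nu\eta_\nu\,[x^\nu,0]\Big).$$
Inside the parentheses, the total weight of $x^\nu$ is $\lambda(\mathrm{win}_{a,\nu})$. By (3), all weights add up to $1+\eta$, so $(x',p',z')\in\operatorname{conv}(\mathscr P^{\mathrm{BIL}})$.

Identity (3) also gives $(1+\eta)x'=x+Y(\mathrm{err}_a)$. As $0\le Y_i(\mathrm{err}_a)\le\eta$, we obtain $|x_i'-x_i|\le\eta\le\delta$. By (2) and (4),
$$z'\le\zeta_a+\sum_j\mu_j\overline z_j\le(q^{-2}+1+\varepsilon/2)z\le(1+\varepsilon)z.$$

It remains to bound $p_i'$. For $j\in B_a$, we have $\mu_j\le\lambda(\mathrm{win}_{a,\operatorname{pos}(j)})$. Together with (6), this shows
$$p_i'\le(\hat c_i-\zeta_a)^+Y_i(\mathrm{low}_a)+\sum_{j\in B_a}(\hat c_i-\overline z_j)^+Y_i(\mathrm{win}_{a,\operatorname{pos}(j)})+\frac{2\hat c_i}q.\tag{7}$$
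If $\hat c_i$ lies in a block before $a$, only the last term of (7) remains. If it lies in block $a$, the right-hand side equals
$$Y_i(g_i)+2\hat c_iY_i(\mathrm{err}_a)+2\hat c_i/q\le p_i+6\hat c_i/q.$$
If it lies in a later block, then $\hat c_i\ge q^2z$ by (5), and the constraint from $\mathscr P^{\mathrm{ROB}}$ gives
$$p_i'\le\hat c_ix_i'\le\hat c_ix_i+\eta\hat c_i\le p_i+z+\eta\hat c_i\le p_i+3\hat c_i/q.$$
In all three cases, $p_i'\le p_i+\delta\hat c_i$. □

## 3 Preserving the integrality gap

Let $(x,p,z)$ be optimal for the relaxation over $\mathscr P^{\varepsilon,\delta}$. For costs of arbitrary sign, Theorem 1 shows that its value falls short of the bilinear bound by at most $\varepsilon\Gamma z+\delta(\|c\|_1+\|\hat c\|_1)$. For non-negative costs, truncating large coefficients gives a purely multiplicative guarantee.

**Corollary 1** *Let $0<\varepsilon\le1$ and $\rho\ge1$. Assume that $\min_{x\in X}w^Tx\le\rho\min_{x\in\mathscr P^{\mathrm{NOM}}}w^Tx$ for all $w\ge0$, and let $\delta=\varepsilon/(12n\rho)$. Then $\mathscr P^{\varepsilon/3,\delta}$ has $O((m+n)\varepsilon^{-1}\log(2n\rho/\varepsilon))$ variables and constraints. For all $c\ge0$ and $\Gamma\in[0,n]$, its relaxation value $v^{\mathrm R}$ satisfies*
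$$v^{\mathrm R}\le v(\mathrm{ROB})\le(1+\varepsilon)\rho\,v^{\mathrm R}.$$

*Proof* Only the last inequality needs an argument. Let $V=v(\mathrm{ROB})$ and $\gamma=\min\{1,\Gamma\}$. Define $\bar c_i=\min\{c_i,V\}$ and $\pi_i=\min\{\gamma,V/\hat c_i\}$, with $\pi_i=\gamma$ if $\hat c_i=0$. We claim that
$$\Gamma\zeta+\sum_i\big(\bar c_i+\pi_i(\hat c_i-\zeta)^+\big)x_i\ge V\qquad\forall x\in X,\ \zeta\ge0.\tag{8}$$
This is clear if $x_i=1$ for some $i$ with $\bar c_i<c_i$. If $x_i=1$ for some $i$ with $\pi_i<\gamma$, then $\Gamma\zeta+\pi_i(\hat c_i-\zeta)^+\ge\pi_i\hat c_i=V$. In the remaining case, the left-hand side of (8) is
$$c^Tx+\Gamma\zeta+\gamma\sum_i(\hat c_i-\zeta)^+x_i.$$
For $\Gamma\ge1$, this is the cost of the solution $[x,\zeta]$. For $\Gamma<1$, it is at least the cost of the solution $(x,0,\max_i\hat c_ix_i)$. This proves (8).

Apply the assumption on $\rho$ to the weights in (8), for each fixed $\zeta$. This shows that $\Gamma z+\rho(\bar c^Tx+\pi^Tp)\ge V$ is valid for $\mathscr P^{\mathrm{BIL}}$, and hence for its convex hull. Let $(x,p,z)$ attain $v^{\mathrm R}$ and take $(x',p',z')$ from Theorem 1. Since $\bar c_i\le V$ and $\pi_i\hat c_i\le V$, we obtain
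$$V\le\Gamma z'+\rho(\bar c^Tx'+\pi^Tp')\le(1+\varepsilon/3)\rho\,v^{\mathrm R}+2n\rho\delta V.$$
The last term equals $\varepsilon V/6$, and $(1+\varepsilon/3)/(1-\varepsilon/6)\le1+\varepsilon$. □

## 4 A lower bound for convex formulations

Each non-linear constraint of $\mathscr P^{\mathrm{BIL}}$ involves three variables. One might hope to replace these constraints by a similar number of small convex ones, possibly in an extended space. One might also hope that the factor $1/\varepsilon$ can be reduced to $\log(1/\varepsilon)$, as for the second-order cone [2]. We show that neither is possible in general.

Fix $X$, $\hat c$ and $\Gamma$. For $x\in X$, let
$$D(x)=\min\Big\{\Gamma z+\sum_ip_i\;\Big|\;(x,p,z)\in\mathscr P^{\mathrm{ROB}}\Big\}$$
be the worst-case deviation. A *convex model* of *arity* $r$ and *size* $N\ge1$ is a set
$$Q=\{(x,t,\xi)\in\mathscr A\mid\Lambda_k(x,t,\xi)\in C_k\ \ \forall k\in[N]\}$$
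that contains a point $(x,D(x),\xi^x)$ for every $x\in X$. Here, $\xi$ is a vector of any finite dimension, $\mathscr A$ is an affine space, the $\Lambda_k$ are affine maps into $\mathbb R^r$, and the $C_k\subseteq\mathbb R^r$ are arbitrary convex sets. The model provides the bound
$$v_Q(c)=\inf\{c^Tx+t\mid(x,t,\xi)\in Q\}.$$
Like all formulations above, a model does not depend on $c$. Without this requirement, the single inequality $c^Tx+t\ge v(\mathrm{ROB})$ would give a perfect bound.

Every linear extended formulation for ROB with $N$ inequalities yields a model of arity one and size $N$, by setting $t=\Gamma z+\sum_ip_i$. Exponential cones have arity three, and a second-order cone of dimension $s$ can be represented by at most $s$ cones of dimension three [2]. A semidefinite block of order $s$ has arity $s(s+1)/2$.

**Theorem 2** *There is an absolute constant $c_0>0$ such that the following holds for all integers $n\ge2$, $r\ge1$ and all $\varepsilon\in[0,1]$. There is an instance with at most $n$ variables, at most $2n$ nominal constraints, an integral polytope $\mathscr P^{\mathrm{NOM}}$, deviations in $[n]_0$ and $\Gamma=1$, for which every convex model $Q$ of arity $r$ with*
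$$v(\mathrm{ROB})\le(1+\varepsilon)\,v_Q(c)\qquad\forall c\ge0$$
*has size at least*
$$c_0\,\frac{n\min\{n,1/\varepsilon\}}{r^6\ln^9n}.$$

We read $1/0$ as $\infty$. On these instances, $\mathscr P^{\mathrm{BIL}}$ gives the exact value for every $c$ with $O(n)$ constraints. Indeed, $[x,\zeta]$ is affine in $x$ and $\mathscr P^{\mathrm{NOM}}$ is integral.

### 4.1 Decomposing the slack

The first step is a version of the factorization argument of Yannakakis [18], which Braun et al. [6] extended to approximate formulations.

**Lemma 3** *Let $Q$ be a convex model of arity $r$ and size $N$. There are maps $\bar\Lambda_1,\dots,\bar\Lambda_N:X\to\mathbb R^r$ with the following property. Whenever $v_Q(c)\ge v_0$, there are affine functions $f_k:\mathbb R^r\to\mathbb R$ with $f_k\circ\bar\Lambda_k\ge0$ and*
$$c^Tx+D(x)-v_0=\sum_{k=1}^Nf_k(\bar\Lambda_k(x))\qquad\forall x\in X.$$

*Proof* Let $\bar\Lambda_k(x)=\Lambda_k(x,D(x),\xi^x)$. Replace every $C_k$ by the polytope $\operatorname{conv}(\bar\Lambda_k(X))\subseteq C_k$. The result is a non-empty polyhedron inside $Q$ that contains all points $(x,D(x),\xi^x)$. By the affine Farkas lemma, $c^Tx+t-v_0$ agrees on $\mathscr A$ with a non-negative constant plus a non-negative combination of the slacks of the inequalities describing these polytopes. Group the slacks by $k$ and add the constant to the first group. □

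### 4.2 A family of hard instances

Let $d,K,W$ be positive integers and $s_1,\dots,s_K\in\{-1,1\}^d$. We use variables $u_w$, $y_{wj\beta}$ and $\ell_{ja}$ in $[0,1]$, for $w\in[W]$, $j\in[d]$, $\beta\in\{-1,1\}$ and $a\in[K]$. The nominal constraints are
$$\sum_wu_w=1,\qquad\sum_\beta y_{wj\beta}=u_w\quad\forall w,j,\qquad\sum_wy_{wj\beta}=\sum_{a:\,s_{aj}=\beta}\ell_{ja}\quad\forall j,\beta.\tag{9}$$
The binary solutions correspond to tuples $(w,a_1,\dots,a_d)$. The variables equal to one are $u_w$ and, for each $j$, the variables $\ell_{ja_j}$ and $y_{wj\beta}$ with $\beta=s_{a_jj}$.

The polytope (9) is integral. Given one of its points, draw $w$ with probability $u_w$. For each $j$, draw $\beta_j$ with probability $y_{wj\beta_j}/u_w$. Then draw $a_j$ from $\{a\mid s_{aj}=\beta_j\}$ with probability proportional to $\ell_{ja}$. By (9), the expectation of the resulting binary solution is the given point.

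Variable $\ell_{ja}$ has deviation $a$, all other deviations are zero, and $\Gamma=1$. The worst-case deviation of a solution is therefore $a^*=\max_ja_j$. We write $x^{wa}$ for the solution $(w,a,\dots,a)$.

**Lemma 4** *For all $\theta\in\{-1,1\}^W$ and $g\in\mathbb R^d$ with $\|g\|_\infty\le1/(3d)$, there is $c\ge0$ such that $v(\mathrm{ROB})\ge K+1$ and*
$$c^Tx^{wa}+D(x^{wa})=K+1+2(\theta_w\,g^Ts_a)^+\qquad\forall w,a.$$

*Proof* Assign cost $0$ to $u_w$, cost $1/d+\theta_wg_j\beta$ to $y_{wj\beta}$, and cost $(K-a+|g^Ts_a|)/d$ to $\ell_{ja}$. These costs are non-negative, and the robust cost of $(w,a_1,\dots,a_d)$ is
$$K+1+\sum_{j=1}^d\Big(\frac{a^*-a_j}d+\theta_wg_js_{a_jj}+\frac{|g^Ts_{a_j}|}d\Big).$$
For $x^{wa}$, this is the stated value. Suppose that we replace some $a_j<a^*$ by $a^*$. The first term of the $j$-th summand decreases by at least $1/d$. The other two increase by at most $2/(3d)$ and $1/(3d)$. Hence, some $x^{wa}$ is optimal, and $v(\mathrm{ROB})\ge K+1$. □

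### 4.3 Random objectives

We test the decomposition of Lemma 3 against signed weights, following the hyperplane separation method used by Rothvoß [15], who attributes it to Fiorini. A union bound over level sets will extend the method to convex constraints. We use three standard facts.

- If $G$ is a standard Gaussian vector and $F$ is $\Lambda$-Lipschitz, then $\Pr[F(G)-\mathbb EF(G)\ge y]\le e^{-y^2/(2\Lambda^2)}$ for $y>0$ [5, Theorem 5.6].
- A sum of independent variables with values in intervals of lengths $n_i$ exceeds its mean by at least $y>0$ with probability at most $e^{-2y^2/\sum_in_i^2}$ (Hoeffding's inequality, [5, Theorem 2.8]).
- The sets $\{f>0\}$ with $f$ affine cut out at most $(M+1)^{r+1}$ subsets of $M$ points in $\mathbb R^r$. This follows from Sauer's lemma [16], as these sets have VC dimension $r+1$.

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $\theta\in\{-1,1\}^W$ be uniform and independent of $G$. Then every $U_{wa}=\theta_wG^Ts_a/\sqrt d$ is standard normal. With $h(y)=\min\{1,4y^+\}$, define
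$$S_T=\sum_{(w,a)\in T}\Big(h(U_{wa})-\frac78\Big)\qquad\text{for }T\subseteq[W]\times[K].$$

**Lemma 5** *Let $\kappa>0$ and assume $|s_a^Ts_{a'}|\le\kappa d$ for all $a\ne a'$. If $|T|\ge\kappa^{-2}$, then $\Pr[S_T>0]\le e^{-1/(2^{15}\kappa)}$.*

*Proof* Call an index $w$ or $a$ *heavy* if it occurs in more than $2\sqrt{|T|}$ pairs of $T$, and *light* otherwise. There are at most $\sqrt{|T|}/2$ heavy indices of each kind, so at most $|T|/4$ pairs consist of two heavy indices. Hence, there is $T'\subseteq T$ with $|T'|\ge3|T|/8$ in which either all indices $w$ or all indices $a$ are light. Let $n_i$ count the pairs of $T'$ containing the index $i$ of this light kind. Then
$$\sum_in_i^2\le2|T|^{3/2}\le2\kappa|T|^2.$$

Let $F=\sum_{(w,a)\in T'}h(U_{wa})$. If $S_T>0$, then
$$F>|T'|-|T|/8\ge|T'|/2+|T|/16.$$
Conditioned on either $G$ or $\theta$, each $U_{wa}$ is symmetric, so the conditional mean of $F$ is at most $|T'|/2$.

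If the indices $w$ are light, condition on $G$. Then $F$ is a sum of independent variables with values in $[0,n_w]$, and Hoeffding's inequality bounds the probability by $e^{-1/(256\kappa)}$.

If the indices $a$ are light, condition on $\theta$. We have
$$|F(G)-F(G')|\le\frac4{\sqrt d}\sum_an_a\,|(G-G')^Ts_a|.$$
For every choice of signs,
$$\frac1d\Big\|\sum_a\pm n_as_a\Big\|_2^2\le\sum_an_a^2+\kappa|T|^2\le3\kappa|T|^2.$$
Thus, $F$ is Lipschitz with squared constant at most $48\kappa|T|^2$. Gaussian concentration bounds the probability by $e^{-1/(24576\kappa)}$. □

*Proof of Theorem 2* Set
$$\kappa^{-1}=2^{15}(2r+4)\ln n,\qquad d=\lceil5\kappa^{-2}\ln n\rceil,\qquad R=3\sqrt{\ln n},$$
$$W=\Big\lfloor\frac n{4d}\Big\rfloor,\qquad K=\min\Big\{W,\Big\lfloor\frac1{300\sqrt d\,R\,\varepsilon}\Big\rfloor\Big\}.$$
Note that $d=\Theta(r^2\ln^3n)$ and $R\le\sqrt d$.

First, suppose that $K=0$. Then $\min\{n,1/\varepsilon\}\le300d$, so it suffices to prove a bound of order $n/r$. Let $\mathscr P^{\mathrm{NOM}}$ be the simplex $\sum_ix_i=1$ and let $\hat c=0$. Apply Lemma 3 with $v_0=0$ to each unit vector $c$. The $n$ indicator functions on $X$ then lie in the span of the constant function and the $rN$ coordinates of the maps $\bar\Lambda_k$. Hence, $N\ge(n-1)/r$.

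Now, let $K\ge1$, which implies $n\ge4d>2^{30}$. For independent uniform sign vectors $s_1,\dots,s_K$, Hoeffding's inequality shows that the assumption of Lemma 5 fails with probability at most $n^2e^{-\kappa^2d/2}<1$. Fix vectors that satisfy it and consider the instance (9). It has $W(2d+1)+dK\le n$ variables and $1+dW+2d\le n$ equations, and thus at most $2n$ inequalities. Let $Q$ be a model of size $N$ as in the theorem.

Let $E$ be the event that all $|G_j|$ and all $|U_{wa}|$ are at most $R$. Since $|U_{wa}|$ does not depend on $w$,
$$\Pr[E^c]\le2(d+K)e^{-R^2/2}\le10^{-6}.$$
On $E$, apply Lemma 4 with $g=G/(3dR)$. The resulting costs satisfy
$$v_Q(c)\ge\frac{K+1}{1+\varepsilon}\ge K+1-2\varepsilon K.$$
Apply Lemma 3 with the last value as $v_0$, restrict to the solutions $x^{wa}$, and multiply by $3\sqrt dR/2$. This yields
$$U_{wa}^++\tau=\sum_{k=1}^NF_k(w,a),\qquad\text{where }\tau=3\sqrt d\,R\,\varepsilon K\le\frac1{100}.\tag{10}$$
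Each $F_k$ is an affine function of $\bar\Lambda_k(x^{wa})$ and is non-negative on $[W]\times[K]$. By (10), it is at most $R+1$.

Let $\mathscr T_k$ be the family of all sets $\{(w,a)\mid f(\bar\Lambda_k(x^{wa}))>0\}$ with $f$ affine. It does not depend on $G$ or $\theta$, contains the empty set, and has at most $(KW+1)^{r+1}\le n^{2r+2}$ members. Let $M_k=\max_{T\in\mathscr T_k}S_T\ge0$. As $S_T\le|T|\le n^2$, Lemma 5 and the choice of $\kappa$ give
$$\mathbb EM_k\le\kappa^{-2}+n^2\cdot n^{2r+2}\cdot n^{-(2r+4)}=\kappa^{-2}+1.$$
All level sets $\{F_k>y\}$ belong to $\mathscr T_k$. On $E$, we therefore have
$$\sum_{w,a}\Big(h(U_{wa})-\frac78\Big)F_k(w,a)=\int_0^{R+1}S_{\{F_k>y\}}\,dy\le(R+1)M_k.$$
Summing over $k$, using (10), and then taking expectations shows
$$\sum_{w,a}\mathbb E\Big[\mathbf 1_E\Big(h(U_{wa})-\frac78\Big)(U_{wa}^++\tau)\Big]\le N(R+1)(\kappa^{-2}+1).\tag{11}$$

For a standard normal $U$, we have
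$$\mathbb E\Big[\Big(h(U)-\frac78\Big)U^+\Big]\ge\mathbb E\big[U\mathbf 1_{U\ge1/4}\big]-\frac78\,\mathbb EU^+=\frac{e^{-1/32}-7/8}{\sqrt{2\pi}}>0.037.$$
By the Cauchy–Schwarz inequality, restricting to $E$ loses at most $10^{-3}$. The term $\tau$ loses at most $10^{-2}$. Hence, every summand on the left of (11) is at least $1/50$.

Finally, $W\ge n/(8d)$ and $K\ge\min\{n,1/\varepsilon\}/(600d)$. We conclude that
$$N\ge\frac{KW}{50(R+1)(\kappa^{-2}+1)}=\Omega\Big(\frac{n\min\{n,1/\varepsilon\}}{r^6\ln^{17/2}n}\Big),$$
which proves the theorem. □

Together, our results determine the trade-off between size and accuracy up to polylogarithmic factors.

**Corollary 2** *Let $n\ge2$ and $\varepsilon\in[0,1]$. Consider instances with at most $n$ variables, at most $2n$ nominal constraints and integral $\mathscr P^{\mathrm{NOM}}$. Each has a linear extended formulation with $O(n\min\{n,1/\varepsilon\}\log n)$ variables and constraints whose relaxation is within a factor $1+\varepsilon$ of $v(\mathrm{ROB})$ for all $c\ge0$. For every fixed $r$, some of these instances require size $\Omega(n\min\{n,1/\varepsilon\}/\log^9n)$ for any convex model of arity $r$ with this guarantee.*

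*Proof* For $\varepsilon\ge1/n$, use Corollary 1 with $\rho=1$. For smaller $\varepsilon$, use $\mathscr P^{\mathrm{RP4}}$, which is exact for integral $\mathscr P^{\mathrm{NOM}}$. The lower bound is Theorem 2. □

## 5 Conclusion

We studied how closely small convex formulations can approach the bilinear formulation of [7]. For an integral nominal polytope and non-negative costs, $O(\varepsilon^{-1}\log(2n/\varepsilon))$ copies of the nominal system achieve the factor $1+\varepsilon$, whatever the deviations are. For $m\le2n$, no cost-independent formulation with convex constraints of bounded arity improves on the smaller of this formulation and $\mathscr P^{\mathrm{RP4}}$ by more than polylogarithmic factors in the worst case. In particular, matching the bilinear bound exactly can require nearly quadratic size.

Three questions remain open. The logarithmic factors in the two bounds do not match. The lower bound gives no information on semidefinite formulations with very large blocks. Finally, our multipliers have a wide numerical range when there are many blocks, and we have not tested the formulation computationally.
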